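# A Galois Obstruction to Uniform Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** An iteration that is supercalm at a solution converges superlinearly. We ask when this property can hold uniformly under small perturbations of the problem if each step consists of a bounded number of arithmetic operations, comparisons, real radicals and symmetric eigenvalue computations. Such steps can solve quadratic programs and project onto second-order and semidefinite cones. We show that uniformity would make the directional derivatives of the solution computable by the same operations, which Galois theory can rule out. As a result, no such method is uniformly superlinear for an explicit strongly regular second-order cone program, or, in the primal variables, for an explicit convex program with two quadratic constraints and a Slater point. For smooth strongly convex minimization over a closed convex semialgebraic cone, we prove that uniformly superlinear methods of this kind exist for all objectives exactly when the normal cone mapping has algebraic degree at most four. With arithmetic and comparisons alone, they exist exactly when the cone is polyhedral.

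**Key words** supercalmness · superlinear convergence · graphical derivative · sequential quadratic programming · conic programming · Galois theory.

**AMS Subject Classification** Primary: 49J53 · Secondary: 90C31, 90C55, 12F10.

## 1. Introduction

Following Levy [18], a mapping $e$ is *supercalm at* $\bar p$ if $\|e(p)-e(\bar p)\|=o(\|p-\bar p\|)$. An iteration that is supercalm at a fixed point converges superlinearly. In [18], supercalmness was characterized through the outer graphical derivative and applied to a primal sequential quadratic programming (SQP) method.

In continuation, real-time optimization and warm starting, the problem itself changes, and one needs an estimate that survives the change. Let $s(p)$ be the solution of a problem with parameter $p$. We call an iteration $x^+=T(p,x)$ *uniformly supercalm at* $\bar p$ if for every $L>0$ there are neighborhoods $P$ of $\bar p$ and $X$ of $s(\bar p)$ such that

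$$\|T(p,x)-s(p)\|\leqslant L\|x-s(p)\|\quad\forall\,(p,x)\in P\times X. \tag{1}$$

If $\|s(p)-s(\bar p)\|=O(\|p-\bar p\|)$, then (1) implies that $R(p):=T(p,s(\bar p))$ satisfies

$$\|R(p)-s(p)\|=o(\|p-\bar p\|). \tag{2}$$

We call any mapping $R$ with property (2) a *predictor*.

For strongly regular generalized equations, Newton's method converges quadratically with a constant and a neighborhood independent of the parameter [8]. For nondegenerate nonlinear programs, its step is a quadratic program. For conic programs its step is another conic program, so one often uses semismooth or smoothing Newton methods instead [6, 13]. For nonlinear programs with nonunique multipliers there are modified and stabilized SQP methods [11, 14], whose primal rate was recently studied in [27]. These methods need only linear algebra or quadratic programs, and under suitable assumptions they converge superlinearly on a fixed problem. Our question is whether any method built from such operations can recover the uniformity of Newton's method.

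We call a mapping *elementary* if it is computed on its domain by a finite decision tree that has arbitrary real constants and uses the following operations:

- (E1) an arithmetic operation, or a branch on the sign of a number;
- (E2) the nonnegative $m$th root of a nonnegative number;
- (E3) the $j$th smallest root of a monic polynomial all of whose roots are real.

We call it *rational* if only (E1) is used. Linear systems, linear and quadratic programs, and linear complementarity problems can be solved with (E1) by enumerating active sets. Adding (E2) and (E3) gives symmetric eigenvalue and singular value decompositions of any size, and hence projections onto second-order and semidefinite cones. The usual SQP, semismooth Newton and interior-point steps are therefore elementary, provided that the data are polynomial, any exponents are rational, and inner loops have bounded length. General nonsymmetric eigenvalue problems are not among the permitted operations, and neither are quadratically constrained subproblems like those of [1].

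In Section 2 we give two explicit convex problems that have no elementary predictor. We also show that, for suitable perturbations of size $\varepsilon$, reducing the error to $\varepsilon^{1+\gamma}$ takes $\Theta(\log\log(1/\varepsilon))$ operations when constants must be built from $1$. In Section 3 we identify the general obstruction, which is the algebraic degree of an outer graphical derivative. For strongly convex minimization over a semialgebraic convex cone, this gives a necessary and sufficient condition. It fails for semidefinite cones of order three or more, for second-order cones of dimension four or more, and for every product of two nonpolyhedral cones of these types. We then return to nonlinear programs.

Algebraic degrees and Galois groups have been used to study *exact* solutions of optimization problems [3, 10, 21]. They also govern the *global* convergence of complex rational iterations without branching [9, 20]. To our knowledge, they have not been used to obstruct a local rate of convergence in optimization. Our results do not exclude eventual superlinear convergence on each individual problem, or uniform convergence with an unbounded amount of work per step.

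## 2. Failure of Uniform Convergence via Galois Theory

For $p\in\mathbb R^4$, consider the nonlinear program in $(x,t)\in\mathbb R^4\times\mathbb R$

$$\min\ t+\tfrac12(x_1^2+2x_2^2+3x_3^2+x_4^2)-\langle p,x\rangle\quad\text{subject to}\quad \tfrac12(x_1^2+x_2^2+x_3^2)\leqslant t,\ \ \tfrac12x_4^2\leqslant t, \tag{3}$$

and the second-order cone program

$$\min\ \tfrac12(x_1^2+2x_2^2+3x_3^2+2x_4^2)-\langle p,x\rangle\quad\text{subject to}\quad \|(x_1,x_2,x_3)\|\leqslant x_4. \tag{4}$$

Both have unique solutions that are locally Lipschitz in $p$ and vanish at $\bar p=0$. Problem (3) satisfies the Mangasarian–Fromovitz constraint qualification. At $p=0$ its multipliers are $(\lambda,1-\lambda)$ with $\lambda\in[0,1]$, and each satisfies the strong second-order sufficient condition. The optimality condition of (4) is strongly monotone, and hence strongly regular.

Define

$$\psi_p(\lambda):=\sum_{i=1}^3\frac{p_i^2(2-\lambda)^2}{(i+\lambda)^2}.$$

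Let $\mathcal O$ be the set of positive vectors $p$ with $\psi_p(1)<p_4^2<\psi_p(0)$ and $p_4^2<p_1^2+p_2^2+p_3^2$. This is an open cone containing $(1,1,1,1)$. For $p\in\mathcal O$, the equation

$$\psi_p(\lambda)=p_4^2 \tag{5}$$

has exactly one root $\lambda=\lambda(p)$ in $(0,1)$. The point

$$s(p):=\Big(\frac{p_1}{1+\lambda},\frac{p_2}{2+\lambda},\frac{p_3}{3+\lambda},\frac{p_4}{2-\lambda}\Big)$$

is the optimal $x$ in both problems. The multipliers in (3) are $(\lambda,1-\lambda)$, and the normal vector in (4) is $\lambda(x_1,x_2,x_3,-x_4)$. Notice that $s(\varepsilon p)=\varepsilon s(p)$ for $\varepsilon>0$.

For a subfield $k\subseteq\mathbb R$, let $k^{\rm el}$ be the smallest subfield of $\mathbb R$ that contains $k$ and is closed under (E2) and (E3). Our first lemma turns an asymptotic estimate into an exact algebraic statement.

**LEMMA 2.1** (derivatives of elementary mappings). *Let $R\colon(0,\varepsilon_0)\to\mathbb R^n$ be elementary, with constants in a field $k\subseteq\mathbb R$. If $w\in\mathbb R^n$ has a coordinate outside $k^{\rm el}$, then*

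$$\liminf_{\varepsilon\downarrow0}\frac{\|R(\varepsilon)-\varepsilon w\|}{\varepsilon}>0.$$

*If $R$ is rational, it suffices that $w$ has a coordinate outside $k$.*

*Proof.* Put $F:=k^{\rm el}$, or $F:=k$ in the rational case. We show by induction along the tree that, for small $\varepsilon$, the computation follows one path and every computed number is a convergent Puiseux series in $\varepsilon$ with coefficients in $F$. Finitely many negative exponents are allowed.

These series form a field, and each has constant sign for small $\varepsilon$. This handles (E1). A positive series has the form $c\varepsilon^r(1+u)$ with $c>0$ and $u\to0$, so the binomial series handles (E2).

For (E3), let $f$ be the polynomial and $m$ its degree. By Puiseux's theorem, $f(Y)=\prod_j(Y-y_j)$ for convergent Puiseux series $y_j$. Their values are real for small $\varepsilon$, so their coefficients are real. Their ordering is eventually constant, so the selected root is eventually one of them, say $y_1$.

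Suppose that $c\varepsilon^r$ is the first term of $y_1$ with $c\notin F$, and let $y_0$ be the sum of the preceding terms. The coefficients of

$$\varepsilon^{-rm}f(y_0+\varepsilon^rZ)=\prod_j(Z-w_j),\qquad w_j:=\varepsilon^{-r}(y_j-y_0),$$

are series over $F$. The coefficient of the lowest power of $\varepsilon$ in this product therefore lies in $F[Z]$. It is a nonzero constant times $\prod(Z-w_j(0))$, where the product runs over those $w_j$ that stay bounded. This polynomial has only real roots, and one of them is $w_1(0)=c$. Hence $c\in F$, a contradiction.

It follows that some coordinate of $R(\varepsilon)-\varepsilon w$ is a Puiseux series with a nonzero coefficient of $\varepsilon^1$. Its order is at most one, which proves the lemma. □

Next we need a variant of the Abel–Ruffini argument that allows for (E3). We write $\mathfrak S_d$ and $\mathfrak A_d$ for the symmetric and alternating groups.

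**LEMMA 2.2** (nonelementary roots). *Let $k\subseteq\mathbb R$, and let $f\in k[Y]$ be separable of degree $d\geqslant5$. If the Galois group of $f$ contains $\mathfrak A_d$ and $f$ has a nonreal root, then no root of $f$ lies in $k^{\rm el}$.*

*Proof.* Every element of $k^{\rm el}$ lies in a tower $k=k_0\subseteq\dots\subseteq k_l\subseteq\mathbb R$ in which each step adjoins either a real radical or all roots of a real-rooted polynomial. Let $G_i$ be the Galois group of $f$ over $k_i$, and suppose that $G_i\supseteq\mathfrak A_d$.

In a radical step, $k_{i+1}$ lies in a solvable Galois extension of $k_i$. The group of $f$ over that extension is normal in $G_i$ with solvable quotient, so it contains $\mathfrak A_d$. It is a subgroup of $G_{i+1}$.

In the other kind of step, $k_{i+1}/k_i$ is Galois, so $G_{i+1}$ is normal in $G_i$. It contains complex conjugation, which moves a root of $f$. A nontrivial normal subgroup of $\mathfrak A_d$ or $\mathfrak S_d$ contains $\mathfrak A_d$.

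Thus $G_l\supseteq\mathfrak A_d$, and $f$ is irreducible over $k_l$. □

We compute Galois groups with two classical facts.

- For a generically finite dominant map of irreducible complex varieties, the monodromy group equals the Galois group of the normal closure of the function field extension [15].
- If an irreducible, possibly singular, curve of degree $d$ spans $\mathbb P^r(\mathbb C)$ with $r\geqslant2$, then the monodromy group of its hyperplane sections is $\mathfrak S_d$. This is the *uniform position lemma* [2, Chap. III, §1].

**THEOREM 2.1** (no uniformly superlinear elementary method). *Let $k\subseteq\mathbb R$ be a countable field. For almost every $p\in\mathcal O$, every elementary mapping $R\colon(0,\varepsilon_0)\to\mathbb R^4$ with constants in $k(p)$ satisfies*

$$\liminf_{\varepsilon\downarrow0}\frac{\|R(\varepsilon)-s(\varepsilon p)\|}{\varepsilon}>0. \tag{6}$$

*In particular, neither (3) nor (4) has an elementary predictor or an elementary uniformly supercalm iteration at $\bar p=0$.*

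*Proof.* Put $(\ell_1,\ell_2,\ell_3,\ell_4):=(1+\lambda,2+\lambda,3+\lambda,2-\lambda)$ and $\phi_i:=\prod_{j\ne i}\ell_j^2$. Clearing denominators in (5) gives the sextic

$$f_p:=\sum_{i=1}^4w_i\phi_i,\qquad w:=(p_1^2,p_2^2,p_3^2,-p_4^2).$$

The $\phi_i$ have no common zero on $\mathbb P^1$, and evaluation at the zeros of the $\ell_i$ shows that they are linearly independent. Their ratios determine $\lambda$ rationally, since $\ell_1^2,\ell_2^2,\ell_3^2$ span the polynomials of degree at most two. They therefore parametrize birationally a curve of degree six that spans $\mathbb P^3$.

By uniform position, the Galois group of $f_p$ over the rational function field $\mathbb C(w)$ is $\mathfrak S_6$. Since $\mathbb C(p)/\mathbb C(w)$ is abelian, the group over $\mathbb C(p)$ contains $\mathfrak A_6$. The same then holds over the smaller field $k(p)$. This remains true for any numerical vector $p$ whose coordinates are algebraically independent over $k$, and almost every $p$ is of that kind.

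For $p\in\mathcal O$, none of the zeros of the $\ell_i$ is a root of $f_p$. If $\lambda<-1$, then $|2-\lambda|>|i+\lambda|$ for $i=1,2,3$, so (5) has no solution there. The function $\psi_p$ is strictly monotone on $(-1,2)$ and on $(2,\infty)$. Hence at most two of the six roots are real.

Lemma 2.2 gives $\lambda(p)\notin k(p)^{\rm el}$, and so $s_1(p)\notin k(p)^{\rm el}$. Now (6) follows from Lemma 2.1. For the last assertion, let $k$ be generated by the constants of a supposed predictor, and restrict that predictor to the ray through $p$. □

*Remarks.* The theorem applies to any fixed number of steps of a method with memory. The method may start from the exact solution at $p=0$, with any multipliers or Hessian approximations chosen independently of $p$. It still reduces the primal error by no more than a constant factor as $\varepsilon\downarrow0$. In particular, an estimate $\|x^+-s(\varepsilon p)\|\leqslant C\|x-s(\varepsilon p)\|^2$ that is valid at $x=0$ needs $C\geqslant c/\varepsilon$.

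In (4) the multiplier is $O(\|p\|)$, so uniform primal–dual superlinear convergence is excluded too. In (3) the multiplier has no limit as $p\to0$, and our conclusion concerns the primal error only.

The obstruction can be made quantitative. In the next result, an operation (E2) or (E3) of degree $m$ counts as $m^2$ operations. Bounds of the same order are known for approximating zeros of polynomials [23]. The point here is that knowing the solution of a problem at distance $O(\varepsilon)$ does not change the order of the cost.

**COROLLARY 2.1** (cost of one superlinear step). *There is a rational vector $p\in\mathcal O$ with the following property. For each $\gamma>0$, the least number of elementary operations that produce, from the numbers $1$ and $\varepsilon$, a point $x$ with $\|x-s(\varepsilon p)\|\leqslant\varepsilon^{1+\gamma}$ is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\downarrow0$.*

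*Proof.* By Hilbert's irreducibility theorem, the rational specializations that preserve a Galois group are dense in $\mathbb R^4$ [26, Chap. 3]. Choose a rational $p\in\mathcal O$ for which $f_p$ is separable with group containing $\mathfrak A_6$ over $\mathbb Q$. The preceding proof gives (6) for this $p$ and $k=\mathbb Q$.

For the upper bound, apply Newton's method to $f_p$ from a fixed rational point near the simple root $\lambda(p)$.

For the lower bound, we may decrease $\gamma$ to a rational number. Fix a sequence of $N$ operations that succeeds at $\varepsilon$, omitting its sign tests. Let $E$ be the set of inputs in $(0,1)$ at which this sequence is legal and attains the required accuracy. Then $E$ is the projection of a set defined by $O(N)$ polynomial conditions in $O(N)$ variables, with degrees and integer coefficients bounded independently of $N$. To encode (E3), introduce all the roots in order and expand their product one factor at a time.

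By effective quantifier elimination [4, Theorem 14.16], $E$ is described by univariate integer polynomials whose coefficients have $2^{O(N)}$ bits. If $\inf E=0$, then $E$ contains an interval $(0,\varepsilon_0)$, contrary to (6). Thus $\inf E$ is a positive root of a nonzero polynomial in this description. Cauchy's root bound gives $\varepsilon\geqslant\inf E\geqslant2^{-2^{O(N)}}$. □

## 3. Derivative Characterizations of Uniform Supercalmness

The *outer graphical derivative* $DS(\bar x|\bar y)$ of a multifunction $S$ has as its graph the set of limits of $(z_j-(\bar x,\bar y))/t_j$ with $z_j\in\operatorname{gph}S$ and $t_j\downarrow0$. We consider subgradient mappings whose derivative is $\partial g$ for a function

$$g(x):=\delta_K(x)+\tfrac12\max_{1\leqslant i\leqslant r}\langle x,Q_ix\rangle. \tag{7}$$

Here $\delta_K$ is the indicator function of a closed convex semialgebraic cone $K\subseteq\mathbb R^n$, and the $Q_i$ are symmetric positive semidefinite matrices. This form arises both for minimization over a cone and for nonlinear programs with nonunique multipliers.

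For a symmetric matrix $A$, put $\pi_A(x,y):=Ax+y$. If $A\succ0$, then $\pi_A$ is a homeomorphism from the cone $\operatorname{gph}\partial g$ onto $\mathbb R^n$, and

$$s_A(p):=(A+\partial g)^{-1}(p)$$

is continuous and semialgebraic in $(A,p)$.

We call a nonempty relatively open subset $\Gamma$ of $\operatorname{gph}\partial g$ a *sheet* if it is a connected semialgebraic analytic manifold. Every sheet has dimension $n$. By stratification [5, Chap. 9], finitely many sheets have dense union in the graph. The Zariski closure $V\subseteq\mathbb C^{2n}$ of a sheet is an irreducible cone of dimension $n$, defined over $\mathbb R$. These closures are the irreducible components of the Zariski closure of the graph. We define $\deg\partial g$ to be the largest of their degrees. For normal cones, these are generic Euclidean distance degrees in the sense of [10].

The standard lower bound for the degree of an irreducible variety [16, Corollary 18.12] gives

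$$\deg V\geqslant\dim\operatorname{span}\Gamma-n+1. \tag{8}$$

Moreover, $\deg\partial g=1$ if and only if $g$ is piecewise linear-quadratic. Indeed, the latter property is equivalent to $\operatorname{gph}\partial g$ being a finite union of polyhedra [24, Proposition 12.30], which implies degree one. Conversely, degree one makes $s_I$ a continuous selection of finitely many linear maps. The graph of such a selection is a finite union of polyhedra [25, §2.2], and hence so is that of $\partial g$.

Fix a sheet $\Gamma$ with closure $V$ of degree $d$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^n$, and call a complex symmetric matrix $A$ *good* if $V\cap\ker\pi_A=\{0\}$. The projectivization of $V$ has dimension $n-1$. Each of its points with $x\ne0$ imposes $n$ independent conditions $Ax=-y$ on $A$, and points with $x=0$ cannot lie in the kernel. Hence all $A$ outside a proper algebraic set are good. For good $A$, the map $\pi_A\colon V\to\mathbb C^n$ is finite of degree $d$.

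The next two lemmas supply the hypotheses of Lemma 2.2.

**LEMMA 3.1** (large Galois group). *If $d\geqslant5$, then for almost every real symmetric $A$ the Galois group of $\pi_A\colon V\to\mathbb C^n$ contains $\mathfrak A_d$.*

*Proof.* We first let $A$ vary. The map $(A,z)\mapsto(A,\pi_Az)$ is a $d$-sheeted covering over a nonempty Zariski open set $U$. Choose a general $(A_1,p_1)\in U$ and a general $v\in\mathbb C^n$. Under a dominant map from an irreducible variety to $\mathbb C^n$, the preimage of a general line is irreducible, by Bertini's theorem [17, Theorem 3.3.1]. Thus

$$Z:=\{(x,y)\in V\mid A_1x+y=p_1+\lambda v\text{ for some }\lambda\in\mathbb C\}$$

is an irreducible curve.

The $d$ points of $Z$ over $\lambda=0$ have distinct $x$, and hence distinct values of $\xi:=\langle v,x\rangle$. The same is true over small $\lambda$. Therefore $(\lambda,\xi)$ maps $Z$ birationally to an irreducible plane curve $C$.

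The fiber of our covering over $(A_1+tvv^T,\ p_1+\sigma v)$ is exactly

$$\{z\in Z\mid\lambda+t\xi=\sigma\}.$$

As $(t,\sigma)$ varies, these are the general line sections of $C$. So $C$ has degree $d$, and by uniform position this subfamily already has monodromy $\mathfrak S_d$. The whole family therefore has Galois group $\mathfrak S_d$ over $\mathbb C(A,p)$.

Take the minimal polynomial of a primitive element of this extension. It is defined over $k_0(A,p)$ for some countable field $k_0$. For almost every real $A$, the entries on and above the diagonal are algebraically independent over $k_0$, and the polynomial specializes to one defining $\pi_A$. Its group over $k_0(A)(p)$ is then $\mathfrak S_d$. Its group over $\mathbb C(p)$ is a normal subgroup, as always under extension of the field of constants to $\mathbb C$. That subgroup is transitive because $V$ is irreducible, so it contains $\mathfrak A_d$. □

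**LEMMA 3.2** (nonreal solutions). *Let $\mathcal N$ be the set of pairs $(A,p)$ such that $A\succ0$, $p\in\pi_A(\Gamma)$, and $V\cap\pi_A^{-1}(p)$ contains a nonreal point. If $d\geqslant2$, then $\mathcal N$ has nonempty interior.*

*Proof.* We construct a positive definite matrix that is not good, and then show that the nearby fibers cannot all be real.

Since $V$ is irreducible, some index $i$ attains the maximum in (7) on a subset of $\Gamma$ that is Zariski dense in $V$. Put $Q:=Q_i$. For $(x,y)$ in this subset, the convex set

$$\partial g(x)=N_K(x)+\operatorname{conv}\{Q_jx\mid j\text{ attains the maximum at }x\}$$

contains both $y$ and $Qx$, and $\langle x,y\rangle=\langle x,Qx\rangle$. Since $\Gamma$ is relatively open, it contains $(x,Qx+\mu(y-Qx))$ for all $\mu\leqslant1$ near $1$. By Zariski density,

$$\langle x,y-Qx\rangle=0\quad\text{and}\quad(x,Qx+\mu(y-Qx))\in V\qquad\forall\,(x,y)\in V,\ \mu\in\mathbb C. \tag{9}$$

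Write $\nu:=y-Qx$, and let $^*$ denote complex conjugation. We claim that $\langle x^*,\nu\rangle\ne0$ somewhere on $V$. Extend a local analytic parametrization of $\Gamma$ holomorphically. If the claim fails, then $\langle x(t^*),\nu(t)\rangle=0$ for all small complex $t$. The identity theorem gives $\langle x(t'),\nu(t)\rangle=0$ for independent $t,t'$. Then $V$ lies in an $n$-dimensional subspace $\{(x,Qx+\nu)\mid x\in W,\ \nu\in W^\perp\}$, contrary to $d\geqslant2$.

By (9), we can rescale $\nu$ so that $\langle x^*,\nu\rangle=-2$ and $\langle x,\nu\rangle=0$. In terms of real and imaginary parts $x=a_1+ia_2$ and $\nu=b_1+ib_2$, these equations say that $\langle a_j,b_l\rangle=-\delta_{jl}$. Let $\Pi$ be the orthogonal projector onto $\{a_1,a_2\}^\perp$. The matrix

$$B:=b_1b_1^T+b_2b_2^T+\Pi$$

is positive definite and satisfies $Bx=-\nu$. For large $\tau$ we have $A_0:=\tau B-Q\succ0$, and

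$$z_0:=(x,Qx+\tau\nu)\in V\cap\ker\pi_{A_0}.$$

Fix a coordinate function $x_j$ with $x_j(z_0)\ne0$.

For good $A$, the characteristic polynomial of $x_j$ under the finite homogeneous map $\pi_A$ has the form

$$\chi_A(p,Y)=Y^d+c_1^A(p)Y^{d-1}+\dots+c_d^A(p),$$

where $c_l^A$ is a homogeneous polynomial of degree $l$. For general $p$, its roots are the values of $x_j$ on the fiber. Moreover, $\chi_A(\pi_Az,x_j(z))=0$ for every $z\in V$.

Suppose that the semialgebraic set $\mathcal N$ has empty interior, and hence measure zero. By continuity of $s_A(p)$, there is a ball $P$ contained in $\pi_A(\Gamma)$ for all $A$ near $A_0$. By Fubini's theorem, there are good real matrices $A_m\to A_0$ whose fibers over almost all $p\in P$ are entirely real.

By (9), a real point in such a fiber satisfies $\langle x,(A_m+Q)x\rangle=\langle p,x\rangle$. Its $x$-component is therefore bounded uniformly in $m$ and $p\in P$. So the polynomials $c_l^{A_m}$ are uniformly bounded on $P$, and their coefficients are bounded. Letting $m\to\infty$ in

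$$\chi_{A_m}(\pi_{A_m}z_0,x_j(z_0))=0$$

and using $\pi_{A_m}z_0\to0$, we get $x_j(z_0)^d=0$. This is a contradiction. □

**THEOREM 3.1** (derivative obstruction). *Let $h$ be a proper lower semicontinuous convex function on $\mathbb R^n$ with a minimizer $\bar x$. Suppose that $D(\partial h)(\bar x|0)=\partial g$ with $g$ as in (7). For $A\succ0$, let $\sigma_A(p)$ be the solution of*

$$\min\ h(x)+\tfrac12\langle x-\bar x,A(x-\bar x)\rangle-\langle p,x\rangle.$$

(a) *If $\deg\partial g\geqslant2$, then for almost every $A\succ0$ the mapping $\sigma_A$ has no rational predictor at $0$.*

(b) *If $\deg\partial g\geqslant5$, then for almost every $A$ in some nonempty open set of positive definite matrices, $\sigma_A$ has no elementary predictor at $0$.*

*In each case, there is no uniformly supercalm iteration of the corresponding kind.*

*Proof.* By strong monotonicity, the quotients $(\sigma_A(\varepsilon p)-\bar x)/\varepsilon$ are bounded. Each cluster point $w$ as $\varepsilon\downarrow0$ satisfies $p-Aw\in D(\partial h)(\bar x|0)(w)$, so the quotients converge to $s_A(p)$. A predictor $R$ would therefore satisfy

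$$R(\varepsilon p)-\bar x-\varepsilon s_A(p)=o(\varepsilon)\quad\text{for every }p. \tag{10}$$

Choose a sheet $\Gamma$ whose closure $V$ has degree $d=\deg\partial g$. For (a), let $A$ be good and put $P:=\pi_A(\Gamma)$. For (b), take a nonempty open product $\mathcal A\times P\subseteq\mathcal N$ from Lemma 3.2, and a good $A\in\mathcal A$ as in Lemma 3.1.

Since $y=p-Ax$, the coordinates of $x$ generate $\mathbb C(V)$ over $\mathbb C(p)$. Choose $v\in\mathbb Q^n$ such that $\theta:=\langle v,x\rangle$ is a primitive element. Its minimal polynomial $F(p,Y)$ is a real polynomial, monic of degree $d$ in $Y$.

Let $k$ be generated by the coefficients of $F$, the coordinates of $\bar x$, and the constants of $R$. Choose $p\in P$ algebraically independent over $k$, such that its fiber consists of $d$ points separated by $\theta$. Then $F(p,\cdot)$ is irreducible over $k(p)$ and has the root $\langle v,s_A(p)\rangle$.

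In case (a), some coordinate of $s_A(p)$ thus lies outside $k(p)$. In case (b), the Galois group of $F(p,\cdot)$ over $k(p)$ contains $\mathfrak A_d$. The polynomial also has a nonreal root, because $\theta$ separates a nonreal point of the fiber from its conjugate. By Lemma 2.2, some coordinate of $s_A(p)$ lies outside $k(p)^{\rm el}$. In both cases, Lemma 2.1 contradicts (10).

The last assertion follows because $\sigma_A$ is Lipschitz continuous, so that (1) implies (2). □

For minimization over a cone, this is the only obstruction.

**THEOREM 3.2** (uniform supercalmness characterization). *Let $K\subseteq\mathbb R^n$ be a closed convex semialgebraic cone. For a strongly convex function $f$, let $s(p)$ minimize $f-\langle p,\cdot\rangle$ over $K$. The following are equivalent:*

(a) *$\deg N_K\leqslant4$.*

(b) *There is one elementary mapping $(p,x,\nabla f(x),\nabla^2f(x))\mapsto x^+$ such that, whenever $f$ is $\mu$-strongly convex with an $M$-Lipschitz Hessian,*

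$$\|x^+-s(p)\|\leqslant\frac M{2\mu}\|x-s(p)\|^2\quad\forall\,p,x\in\mathbb R^n.$$

(c) *For every $A\succ0$, the problem with $f(x)=\frac12\langle x,Ax\rangle$ has an elementary iteration that is uniformly supercalm at $p=0$.*

*The equivalence remains true if "elementary" is replaced by "rational" and (a) is replaced by the condition that $K$ is polyhedral.*

*Proof.* Clearly (b) implies (c). The graph of $N_K$ is a closed cone, so $DN_K(0|0)=N_K$. Theorem 3.1 with $h=g=\delta_K$ then shows that (c) implies (a).

Assume (a). We show that $w:=(A,p)\mapsto s_A(p)$ is elementary for all $A\succ0$, including the matrices that are not good. Fix a coordinate $j$. For each component $V$, clear denominators in the minimal polynomial of $x_j$ over $\mathbb C(A,p)$. This gives a nonzero real polynomial $F_V(w,Y)$, of degree at most four in $Y$, such that

$$F_V((A,\pi_Az),x_j(z))=0\quad\text{for all symmetric }A\text{ and all }z\in V.$$

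Select a nonzero coefficient of each $F_V$, regarded as a polynomial in $Y$. Choose a direction $u$ in $w$-space at which the highest homogeneous parts of the selected coefficients are all nonzero. Then, for every $w$, the expansion

$$F_V(w+\varepsilon u,Y)=\sum_l\varepsilon^lF_{V,l}(w,Y)$$

is not identically zero.

Given $w$, the points of $\operatorname{gph}N_K$ that solve the problems with data $w+\varepsilon u$ lie in a single $V$ along some sequence $\varepsilon\downarrow0$. Divide the expansion by the lowest power of $\varepsilon$ that occurs, and pass to the limit. This shows that the $j$th coordinate of $s_A(p)$ is a root of a nonzero polynomial in the finite list $F_{V,l}(w,\cdot)$.

Real roots of polynomials of degree at most four are elementary. A cubic is solved by (E3) if all its roots are real, and by Cardano's formula with real radicals otherwise. A quartic is split into real quadratics by means of its resolvent cubic. We thus obtain finitely many candidates for $s_A(p)$. The graph of $(A,p)\mapsto s_A(p)$ is semialgebraic, so finitely many sign tests select the correct one.

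Now put $H:=\nabla^2f(x)$ and take the Newton step $x^+:=s_H(p-\nabla f(x)+Hx)$. With $s=s(p)$, monotonicity of $N_K$ gives

$$\mu\|x^+-s\|^2\leqslant\langle\nabla f(s)-\nabla f(x)-H(s-x),\,x^+-s\rangle\leqslant\tfrac M2\|x-s\|^2\|x^+-s\|,$$

which proves (b).

Finally, $K$ is polyhedral exactly when $\delta_K$ is piecewise linear-quadratic, that is, when $\deg N_K=1$. In that case the polynomials above have degree at most one in $Y$, and the construction is rational. The converse is Theorem 3.1(a). □

**COROLLARY 3.1.** *Let $K$ be a product of polyhedral cones, second-order cones and cones of real positive semidefinite matrices. Conditions (a)–(c) of Theorem 3.2 hold if and only if at most one factor is nonpolyhedral and that factor, if present, has dimension three.*

*Proof.* The degree is multiplicative over products, and polyhedral factors have degree one.

For the second-order cone of dimension $m\geqslant3$, the pairs $(x,y)\in\operatorname{gph}N_K$ with $x\ne0$ and $y\ne0$ form a sheet spanning $\mathbb R^{2m}$. By (8), its closure has degree at least $m+1$. When $m=3$, this closure is the cone over the rational normal scroll joining two conics, which has degree four. The other two components are linear.

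The semidefinite cone of order two is linearly isomorphic to the second-order cone of dimension three. For order $m\geqslant3$, the complementary pairs of ranks $1$ and $m-1$ form a sheet spanning the whole product space. By (8), the degree is at least $m(m+1)/2+1\geqslant7$.

So the product has degree at most four exactly in the stated cases. □

### 3.1. Nonlinear Programming Revisited

Let $\bar x$ solve the program

$$\min\ f_0(x)\quad\text{subject to}\quad f_i(x)\leqslant0,\quad i=1,\dots,m,$$

where the functions are convex and $C^2$ and Slater's condition holds. Let $h$ be $f_0$ plus the indicator function of the feasible set. By [24, Theorems 13.14 and 13.40] (see also [19]), we have $D(\partial h)(\bar x|0)=\partial g$ with $g$ as in (7). Here $K$ is the critical cone, and the $Q_i$ are the Hessians of the Lagrangian at the vertices of the multiplier polytope. Theorem 3.1(a) now gives the following necessary condition.

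**COROLLARY 3.2.** *Suppose that this function $g$ is not piecewise linear-quadratic. Then, for almost every $A\succ0$, the program with objective $f_0(x)+\frac12\langle x-\bar x,A(x-\bar x)\rangle-\langle p,x\rangle$ has no rational predictor and no rational uniformly supercalm iteration at $p=0$.*

*Remark.* For polynomial data, this covers methods whose steps consist of arithmetic and a bounded number of quadratic programs solved by (E1), however the multipliers and Hessians are updated within that model. When the multiplier is unique, as in [18, Corollary 3.1], the function $g$ is piecewise linear-quadratic and this obstruction disappears. Under a constant rank assumption, Ralph and Dempe [22] compute directional derivatives of the solution by linear and quadratic programming. Problem (3) shows that their conclusion fails without such an assumption.

A similar argument applies to a single problem with nonisolated solutions. For a solution set $Z$, superlinear convergence is commonly derived from the estimates

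$$\|T(z)-z\|\leqslant C\operatorname{dist}(z,Z),\qquad\operatorname{dist}(T(z),Z)=o(\operatorname{dist}(z,Z)), \tag{11}$$

which hold under error bounds and suitable approximation properties [7, 12]. For rational methods, a constraint qualification and quadratic growth are not enough to obtain them.

**PROPOSITION 3.1** (an obstruction without parameters). *Let $q_1:=x_1^2+x_2^2+x_3^2-x_4^2$ and $q_2:=x_1^2+2x_2^2+4x_3^2-3x_4^2$. The program*

$$\min\ t\quad\text{subject to}\quad -t\leqslant q_i(x)\leqslant t,\quad i=1,2,$$

*in $z=(x,t)$ satisfies the Mangasarian–Fromovitz constraint qualification, and near $0$ it has quadratic growth away from its solution set $Z$. No rational mapping $T$ defined near $0$ satisfies (11) as $z\to0$.*

*Proof.* Increasing $t$ strictly improves every constraint, which gives the constraint qualification. The ratios of corresponding coefficients of $q_1$ and $q_2$ are distinct, so $q_1=q_2=0$ defines a smooth curve of genus one in $\mathbb P^3$. It has the real point $(0,1,1,\sqrt2)$. Hence $Z=\{q_1=q_2=0\}\times\{0\}$ contains infinitely many lines through $0$.

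The gradients of $q_1$ and $q_2$ are independent at their nonzero common zeros. Compactness and homogeneity then give

$$\max_i|q_i(x)|\geqslant c\|x\|\operatorname{dist}((x,0),Z)\geqslant c\operatorname{dist}((x,0),Z)^2.$$

Since $t\geqslant t^2$ on $[0,1]$, this implies quadratic growth.

Suppose that $T$ satisfies (11). For each $w\in\mathbb R^5$, the computation of $T(\varepsilon w)$ ends at a single leaf for all small $\varepsilon>0$. The quotient $T(\varepsilon w)/\varepsilon$ is rational in $\varepsilon$ and bounded, so it has a limit $T_0(w)$. By (11),

$$T_0(w)\in Z\quad\text{and}\quad\|T_0(w)-w\|\leqslant C\operatorname{dist}(w,Z).$$

Take the lowest homogeneous parts of the numerators and denominators at each leaf. This shows that $T_0$ is given by a rational function on each of finitely many open sets with dense union.

Every rational map from affine space to a curve of genus one is constant. On that dense union, the values of $T_0$ therefore lie in a finite union $\Lambda$ of lines through $0$. Hence $\operatorname{dist}(w,\Lambda)\leqslant C\operatorname{dist}(w,Z)$ on a dense set, and by continuity everywhere. This forces $Z\subseteq\Lambda$, a contradiction. □

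## References

1. Anitescu, M.: A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming. SIAM J. Optim. **12**, 949–978 (2002)
2. Arbarello, E., Cornalba, M., Griffiths, P.A., Harris, J.: Geometry of Algebraic Curves, vol. I. Springer, New York (1985)
3. Bajaj, C.: The algebraic degree of geometric optimization problems. Discrete Comput. Geom. **3**, 177–191 (1988)
4. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
5. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
6. Chan, Z.X., Sun, D.: Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. SIAM J. Optim. **19**, 370–396 (2008)
7. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
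8. Dontchev, A.L., Rockafellar, R.T.: Newton's method for generalized equations: a sequential implicit function theorem. Math. Program. **123**, 139–159 (2010)
9. Doyle, P., McMullen, C.: Solving the quintic by iteration. Acta Math. **163**, 151–180 (1989)
10. Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B., Thomas, R.R.: The Euclidean distance degree of an algebraic variety. Found. Comput. Math. **16**, 99–149 (2016)
11. Fischer, A.: Modified Wilson's method for nonlinear programs with nonunique multipliers. Math. Oper. Res. **24**, 699–727 (1999)
12. Fischer, A.: Local behavior of an iterative framework for generalized equations with nonisolated solutions. Math. Program. **94**, 91–124 (2002)
13. Gfrerer, H., Outrata, J.V.: On a semismooth* Newton method for solving generalized equations. SIAM J. Optim. **31**, 489–517 (2021)
14. Hager, W.W.: Stabilized sequential quadratic programming. Comput. Optim. Appl. **12**, 253–273 (1999)
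15. Harris, J.: Galois groups of enumerative problems. Duke Math. J. **46**, 685–724 (1979)
16. Harris, J.: Algebraic Geometry: A First Course. Springer, New York (1992)
17. Lazarsfeld, R.: Positivity in Algebraic Geometry I. Springer, Berlin (2004)
18. Levy, A.B.: Supercalm multifunctions for convergence analysis. Set-Valued Anal. **14**, 249–261 (2006)
19. Levy, A.B., Rockafellar, R.T.: Sensitivity of solutions in nonlinear programming problems with nonunique multipliers. In: Du, D.-Z., Qi, L., Womersley, R.S. (eds.) Recent Advances in Nonsmooth Optimization, pp. 215–223. World Scientific, River Edge (1995)
20. McMullen, C.: Families of rational maps and iterative root-finding algorithms. Ann. of Math. **125**, 467–493 (1987)
21. Nie, J., Ranestad, K., Sturmfels, B.: The algebraic degree of semidefinite programming. Math. Program. **122**, 379–405 (2010)
22. Ralph, D., Dempe, S.: Directional derivatives of the solution of a parametric nonlinear program. Math. Programming **70**, 159–172 (1995)
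23. Renegar, J.: On the worst-case arithmetic complexity of approximating zeros of polynomials. J. Complexity **3**, 90–113 (1987)
24. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
25. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
26. Serre, J.-P.: Topics in Galois Theory. Jones and Bartlett, Boston (1992)
27. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
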